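\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\oV}{\overline{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\allowdisplaybreaks

\title{\bf The Price of Time Fixed Effects: Minimax Bounds for Continuous Treatment Effects in Short Panels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive minimax bounds for the average derivative in a nonparametric panel model with two-way fixed effects, predetermined regressors and a fixed number of periods. Time effects can raise the required sample size from polynomial to exponential. Consider a highly persistent Gaussian autoregressive treatment whose mean starts $\delta$ standard deviations from its steady state, and a structural function with bounded derivatives. With $N=\exp(u^2\delta^2/2)$ individuals, the minimax absolute error converges to $(1-u)_+$ as $\delta\to\infty$, where one is the error of ignoring the data. Polynomially many individuals suffice once the time effects, the feedback, the nonlinearity or the drift is removed. For any known regressor distribution and any bounded, convex, symmetric function class, the Arellano--Bond moments determine the minimax rate. Knowing in addition that the errors are i.i.d.\ standard normal gains at most a factor of order $\sqrt{\log N}$. Finally, if a Gaussian autoregressive treatment, or one independent covariate, has reached only a fraction $v<1/2$ of its steady-state variance by the penultimate period, the rate is $N^{-v}$ times an explicit power of $\log N$.
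\end{abstract}

\section{Introduction}

A continuous treatment observed over a few periods often responds to past outcomes, and its effect is seldom known to be linear. Each difficulty has a standard remedy. Individual and time effects absorb confounders, lagged instruments handle feedback (Arellano and Bond, 1991), and a nonparametric structural function guards against misspecification. Wu, Sun and Xiao (2026), henceforth WSX, combine the three. They show that a debiased estimator of the average derivative is $\sqrt N$-consistent and asymptotically normal, provided that a Riesz representer exists among functions of the instruments and that the nuisance estimators converge fast enough. We ask what any estimator can achieve when the representer is large or does not exist.

Several literatures bear on this question. For cross-sectional instrumental regression, Severini and Tripathi (2012) relate $\sqrt N$ estimation to the existence of a representer, and Breunig and Johannes (2016) obtain minimax rates for linear functionals. In panels, Su and Lu (2013) observe that differencing leads to an integral equation of the second kind. For a Markov regressor this is the Poisson equation of policy evaluation, where weak overlap is known to slow estimation (Mehrabi and Wager, 2024; see also Khan and Tamer, 2010, and Mou et al., 2023). None of these works gives a lower bound for the panel model.

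Such a bound must deal with the fact that a panel model says more than its differenced moments. Conditioning on the individual effect and on past outcomes, as the dynamic model of WSX does, yields nonlinear moment conditions (Ahn and Schmidt, 1995). These can restore identification where lagged instruments fail (Bun and Kleibergen, 2022; see also Hayakawa and Yamagata, 2026). A known error distribution may yield still more (Bonhomme, Dano and Graham, 2025). We therefore construct pairs of complete data generating processes, with i.i.d.\ errors of known density, that are nearly indistinguishable. The paper makes three contributions, all for a fixed number of periods and unrestricted feedback.

First, we show that time effects can have an exponential cost. Our example is a Gaussian autoregression with coefficient $1-\delta^{-a}$, $a>2$, constant variance, and a mean that moves by a vanishing amount per period. Over functions with bounded derivatives, we find the exact limit of the minimax risk. With any number of individuals polynomial in $\delta$, no estimator improves asymptotically on the constant zero. For $a>4$ this is so even with i.i.d.\ standard normal errors. Polynomial sample sizes do suffice without time effects, without feedback, or with a linear structural function. The obstacle thus comes from the combination of features that WSX introduce.

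Second, for every regressor distribution and every bounded, convex, symmetric function class, we show that the minimax risk has the order of a modulus of continuity of the Arellano--Bond moments. The modulus and the upper bound follow Donoho and Liu (1991) and Donoho (1994). The new step is that the lower bound survives in the model with i.i.d.\ errors: up to constants for one explicit density, and up to $\sqrt{\log N}$ for the normal. As a consequence, a multi-period version of the representer condition of WSX is necessary and sufficient for the $\sqrt N$ rate. Related two-point identification failures for quadratic moment conditions appear in Ackerberg et al.\ (2023), and Bonhomme, Dano and Graham (2023) show how feedback destroys identification in binary choice. Our construction uses band-limited densities, a device familiar from deconvolution (Fan, 1991).

Third, we compute exact rates, including logarithms, for bounded smooth functions of a Gaussian autoregressive treatment whose variance is growing. The $\sqrt N$ rate is attainable if and only if the variance in the penultimate period exceeds half of its steady-state value. One independent covariate with growing variance can cause the same polynomial slowdown when the treatment is stationary.

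Section \ref{sec2} sets out the models, and Section \ref{sec3} describes the estimator behind the upper bounds. Section \ref{sec4} gives the results for general regressors, and Section \ref{sec5} those for autoregressions. Section \ref{sec6} concludes. All proofs are in the appendix.

\section{Framework Setup}\label{sec2}

We observe $N\ge3$ i.i.d.\ individuals over $T\ge2$ periods, and we usually omit the individual index. The regressor vector $V_t=(D_t,X_t)$ contains the scalar treatment $D_t$. The vector $X_t$ may contain predetermined covariates, external instruments and time-invariant variables. Write $\oV_t=(V_1,\dots,V_t)$, and similarly for other variables. The law $P$ of $\oV_T$ is called the design. Outcomes satisfy
\begin{equation}\label{model}
Y_t=\gamma(V_t)+\mu+\lambda_t+\varepsilon_t,\qquad \gamma\in\Gamma,
\end{equation}
where $\mu$ is an individual effect and the $\lambda_t$ are unknown constants.

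Given $P$ and $\Gamma$, we consider two models. The sequential model $\cS$ requires
\[
\E(\varepsilon_t\mid\oV_t,\mu)=0,\qquad \E(\varepsilon_t^2\mid\oV_t,\mu)\le1 .
\]
The i.i.d.\ model $\cI(g)$ requires that $\varepsilon_t$ have the known density $g$ and be independent of $(\oV_t,\overline Y_{t-1},\mu)$. In both, $V_{t+1}$ may depend on $\mu$ and on past outcomes in any way compatible with $P$.

We use two densities. One is the standard normal density $\phi$. The other, $g_0$, is obtained by rescaling the even density proportional to $\mathrm{sinc}^4(x-\pi/4)+\mathrm{sinc}^4(x+\pi/4)$ to unit variance, where $\mathrm{sinc}\,x=\sin x/x$. For either choice $\cI(g)\subset\cS$. Moreover, $\cI(g)$ satisfies the exogeneity conditions of both the static and the dynamic model of WSX, so lower bounds for $\cI(g)$ apply to both.

Fix a period $\tau\in\{1,\dots,T\}$. The estimand is the contemporaneous average derivative
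\[
\theta(\gamma)=\E\big[\partial_D\gamma(V_\tau)\big],
\]
which is $\theta_{0\tau}(0)$ in the notation of WSX. For a model $\mathcal M$, let
\[
R_N(\mathcal M)=\inf_{\widehat\theta}\ \sup_{\mathcal M}\ \E\big|\widehat\theta-\theta(\gamma)\big|,
\]
where estimators may use $P$. Throughout, $\|\cdot\|$ is the $L^2$ norm, $Z$ is standard normal, and $c,C$ are positive constants that may change from line to line.

\section{Estimation}\label{sec3}

\subsection{Overview}

Write $\Delta Y_t=Y_t-Y_{t-1}$ and $\Delta h_t=h(V_t)-h(V_{t-1})$. For $t=2,\dots,T$, define
\[
A_th=\E(\Delta h_t\mid\oV_{t-1})-\E\,\Delta h_t,\qquad U_t=\Delta Y_t-\E\,\Delta Y_t .
\]
In $\cS$ we have $\E(U_t\mid\oV_{t-1})=A_t\gamma$. These are the Arellano--Bond moments with the time effects removed.

Let $\mathcal H$ be the Hilbert space of vectors $\alpha=(\alpha_2,\dots,\alpha_T)$ of mean-zero, square-integrable functions $\alpha_t(\oV_{t-1})$, with inner product $\langle\alpha,\alpha'\rangle=\sum_t\E\,\alpha_t\alpha_t'$. With $Ah=(A_2h,\dots,A_Th)$, the modulus of continuity is
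\[
\omega(\eta)=\sup\{\theta(h):h\in\Gamma,\ \|Ah\|\le\eta\}.
\]
It is the largest effect that can be hidden within distance $\eta$ of these moments.

\subsection{Estimation Algorithm}

\begin{assumption}\label{as1}
$\Gamma$ is nonempty, convex and symmetric about zero, and every $h\in\Gamma$ satisfies $|h|\le1$ and $|\partial_Dh|\le1$.
\end{assumption}
\noindent This covers H\"older balls of order at least one, as well as their additive subclasses. It places no restriction on the design.

The following estimator balances worst-case bias against the size of the weights, as in Donoho (1994).
\begin{algorithm}\label{alg}\
\begin{enumerate}
\item Choose $\alpha\in\mathcal H$ to minimize
$J(\alpha)=\sup_{h\in\Gamma}|\theta(h)-\langle\alpha,Ah\rangle|+N^{-1/2}\|\alpha\|$.
\item Report
\[
\widehat\theta=\sum_{t=2}^T\frac1N\sum_{i=1}^N\alpha_t(\oV_{i,t-1})\Big(\Delta Y_{it}-\frac1N\sum_{j=1}^N\Delta Y_{jt}\Big).
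\]
\end{enumerate}
\end{algorithm}
\noindent Under Assumption \ref{as1} a minimizer exists, because $J$ is convex, continuous and coercive.

\section{Asymptotic Theory}\label{sec4}

If $h(V_t)$ is a martingale plus a deterministic sequence, then $Ah=0$, and the linear moments cannot separate $h$ from $-h$. Our main tool shows that, when the increments are small, the entire likelihood may fail to separate them as well.

\begin{proposition}\label{two}
There are constants $c,C$, depending only on $T$, with the following property. Let $(g,W)$ be $(g_0,1)$ or $(\phi,\sqrt{\log N})$. Let $P$ be any design and $h$ any function with $\E\,h(V_t)^2<\infty$ for all $t$. Suppose that $\xi_t=\xi_t(\oV_t)$ satisfies $\E(\xi_t\mid\oV_{t-1})=0$ and $|\xi_t|\le c/W$ for $t=2,\dots,T$. Put
\[
\mathcal E^2=\sum_{t=2}^T\Var(\Delta h_t-\xi_t).
\]
Then there are two processes satisfying the error conditions of $\cI(g)$, with design $P$ and structural functions $h$ and $-h$, whose samples are within total variation distance
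\[
\mathrm{TV}\le CW\sqrt N\,\mathcal E+1/(4N).
\]
If $\pm h\in\Gamma$, then $R_N(\cI(g))\ge|\theta(h)|(1-\mathrm{TV})$.
\end{proposition}

The proof lets the next regressor depend on the individual effect and past outcomes in a way that exactly hides the sign of the martingale. It leads to the minimax rate for every design.

\begin{theorem}\label{th1}
Under Assumption \ref{as1}, there are constants $c,C$, depending only on $T$, such that for every design
\[
c\,\omega(N^{-1/2})\le R_N(\cI(g_0))\le R_N(\cS)\le C\,\omega(N^{-1/2}),
\qquad
R_N(\cI(\phi))\ge\frac{c\,\omega(N^{-1/2})}{\sqrt{\log N}} .
\]
Algorithm \ref{alg} attains the upper bound.
\end{theorem}

Thus lagged outcomes as instruments, homoskedasticity and the Ahn--Schmidt conditions cannot improve the worst-case rate, since all of them are valid in $\cI(g_0)$. They may still help at particular distributions.

\begin{corollary}\label{cor}
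Under Assumption \ref{as1} and for a fixed design, $R_N(\cS)=O(N^{-1/2})$ if and only if some $\alpha\in\mathcal H$ satisfies
\begin{equation}\label{riesz}
\theta(h)=\sum_{t=2}^T\E\big[\alpha_t(\oV_{t-1})\,\Delta h_t\big]\quad\text{for all }h\in\Gamma .
\end{equation}
The same is true of $R_N(\cI(g_0))$.
\end{corollary}

For predetermined regressors, the representer condition used by WSX (their equation (8), with $s=0$) is the case of \eqref{riesz} in which only $\alpha_\tau$ is nonzero. It can therefore be relaxed by pooling periods, and no further.

Algorithm \ref{alg} does not need the design exactly.

\begin{proposition}\label{est}
Under Assumption \ref{as1}, run Algorithm \ref{alg} with a design $\widetilde P$ in place of $P$, where $\chi^2(P\,\|\,\widetilde P)\le B^2/N$. Its risk over $\cS$ is at most $C\{\omega(N^{-1/2})+N^{-1/2}\}$, where $C$ depends only on $T$ and $B$.
\end{proposition}
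\noindent For a fixed nonsingular Gaussian design, fitting the mean and covariance on half of the sample gives $\chi^2=O_p(1/N)$. The bound then holds in probability without knowledge of these parameters.

\section{Autoregressive Treatments}\label{sec5}

We now take designs of the form
\begin{equation}\label{ar}
D_t=\rho D_{t-1}+\sigma Z_t,\qquad 0<\rho<1,\quad \sigma^2=1-\rho^2,
\end{equation}
with $D_1,Z_2,Z_3,\dots$ independent and the $Z_t$ standard normal. The steady state is $N(0,1)$. Equation \eqref{ar} specifies only the marginal law of the treatment, so $Z_t$ may depend on $\mu$ and on past outcomes.

Let $Qh(x)=\E\,h(\rho x+\sigma Z)$ and $r=h-Qh$. Then $-A_th=r(D_{t-1})-\E\,r(D_{t-1})$, so the linear moments reveal $r$ only up to a constant, and only where there are data. Since $(Qh)'=\rho\,Qh'$, for every $n$
\begin{equation}\label{tele}
\theta(h)=\sum_{k=0}^{n-1}\rho^k\,\E\,r'(D_{\tau+k})+\rho^n\,\E\,h'(D_{\tau+n}),
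\end{equation}
where \eqref{ar} is continued beyond period $T$. The effect in period $\tau$ therefore depends on $r$ along the whole path to the steady state.

\subsection{A drifting mean}

\begin{assumption}\label{as2}
$V_t=D_t$ follows \eqref{ar} with $D_1\sim N(\delta,1)$ and $1-\rho=\delta^{-a}$, for a fixed $a>2$. For a fixed $m\ge2$, $\Gamma$ is the set of $C^m$ functions with $|\gamma^{(j)}|\le1$ for $1\le j\le m$.
\end{assumption}
\noindent The treatment has unit variance in every period, and its mean moves by at most $\delta^{1-a}$ per period. Its distributions in different periods merge as $\delta\to\infty$. The effect ranges over $[-1,1]$, so the estimator $\widehat\theta=0$ has risk one.

\begin{theorem}\label{th2}
Let Assumption \ref{as2} hold, with $\delta\to\infty$ and $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\sqrt{2\log N}/\delta\to u\in[0,\infty]$, then
\[
\lim R_N(\cS)=\lim R_N(\cI(g_0))=(1-u)_+ .
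\]
If $a>4$, then $R_N(\cI(\phi))$ has the same limit.
\item[(b)] The minimax risk over $\cS$ is $O(\delta^{1-a}+\delta^aN^{-1/2})$ after any one of the following changes:
\begin{enumerate}
\item[(i)] there are no time effects, that is, $\lambda_t=0$;
\item[(ii)] there is no feedback, that is, the two conditions defining $\cS$ hold given $(\overline D_T,\mu)$;
\item[(iii)] $\gamma$ is linear;
\item[(iv)] there is no drift, that is, $D_1\sim N(0,1)$ with the same $\rho$.
\end{enumerate}
\end{enumerate}
\end{theorem}

With $N\approx\delta^{2a+1}$, each of the four changes permits consistent estimation, while the risk in the full model tends to one. Consistency in the full model requires $\log N\ge(1/2-o(1))\delta^2$. For $u<1$ the proof gives two asymptotically indistinguishable processes with effects near $1-u$ and $-(1-u)$, so even the sign cannot be learned.

The reason is as follows. For a slow autoregression, $r(x)\approx(1-\rho)\,x\,h'(x)$. The function $(1-u)\delta\log x$ therefore has a nearly constant expected change, which a time effect absorbs. Its derivative at the center of the data is $1-u$. It violates the derivative bound only below $(1-u)\delta$, and a sample reaches that region only when $N$ is about $\exp(u^2\delta^2/2)$.

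\subsection{A growing variance}

\begin{assumption}\label{as3}
The numbers $\rho,v_1\in(0,1)$ and the integer $m\ge1$ are fixed. $\Gamma$ is the set of $C^m$ functions whose partial derivatives of orders $0,\dots,m$ are bounded by one.
\end{assumption}
\noindent An autoregression \eqref{ar} started at $N(0,v_1)$ has variance
\[
v=1-(1-v_1)\rho^{2(T-2)}
\]
in period $T-1$. This number governs the rate.

\begin{theorem}\label{th3}
Let Assumption \ref{as3} hold, let $N\to\infty$, and let $R_N$ be $R_N(\cS)$ or $R_N(\cI(g_0))$.
\begin{enumerate}
\item[(a)] If $V_t=D_t$ follows \eqref{ar} with $D_1\sim N(0,v_1)$, then
\[
R_N\asymp\begin{cases}
N^{-1/2},& v>1/2,\\
N^{-1/2}(\log N)^{1/4},& v=1/2,\\
N^{-v}(\log N)^{\{(2m+1)v-m-1\}/2},& v<1/2.
\end{cases}
\]
\item[(b)] Let $V_t=(D_t,X_t)$, where $D$ and $X$ are independent autoregressions \eqref{ar} with $D_1\sim N(0,1)$ and $X_1\sim N(0,v_1)$. Then $R_N\asymp N^{-1/2}$ if $v\ge1/2$, and
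\[
R_N\asymp N^{-v}(\log N)^{\{(2m+1)v-m-2\}/2}\quad\text{if }v<1/2 .
\]
\end{enumerate}
\end{theorem}

The exponent depends on neither the smoothness $m$ nor the period $\tau$. For example, $\rho=0.99$, $v_1=0.1$ and $T=6$ give $v\approx0.17$. By Theorem \ref{th1}, the same exponents hold with i.i.d.\ standard normal errors. In part (b), a structural function of the treatment alone would allow the $\sqrt N$ rate, because $\alpha_2=-D_1/(1-\rho)$ solves \eqref{riesz}. Allowing dependence on one independent covariate can destroy that rate.

Lagged effects can escape these bounds. Suppose that the treatment is a Gaussian autoregression \eqref{ar} and that $\gamma$ is a function of $(D_t,\dots,D_{t-q})$ with bounded first derivatives. Let $1\le s\le q<t$ and $t'=t+q-s+1\le T$. Let $\alpha$ be minus the derivative of the log density of $\overline D_T$ with respect to $D_{t-s}$. It is an affine function of $\overline D_{t-s+1}$, so it is orthogonal to $\varepsilon_t$ and $\varepsilon_{t'}$. The structural function in period $t'$ does not involve $D_{t-s}$. Integration by parts therefore gives $\E[\alpha(Y_t-Y_{t'})]=\E[\partial\gamma/\partial D_{t-s}]$, and a sample covariance estimates this effect at rate $\sqrt N$.

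\section{Conclusion}\label{sec6}

In short nonparametric panels with feedback, the Arellano--Bond moments determine the worst-case rate for the average derivative, and the representer condition of WSX can be weakened only by pooling periods. For Gaussian autoregressive treatments, a growing variance can make the rate an arbitrarily small power of $N$. A slow drift, together with time effects, can make the required sample size exponential.

Our upper bounds cover the static model with predetermined regressors and a known or accurately estimated design. They do not cover completely endogenous covariates, or lagged outcomes inside $\gamma$. The lower bounds use feedback that depends on the individual effect. Restricting that dependence, imposing the initial conditions of Blundell and Bond (1998), or letting $T$ grow may remove the obstacles found here.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{two}}

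For $K,W\ge1$, let $\mathcal A(K,W)$ be the set of positive smooth probability densities with $|g^{(j)}|\le KW^jg$ for all $j\ge0$.

\begin{lemma}\label{dens}
There is an absolute constant $K$ such that $g_0\in\mathcal A(K,K)$ and, for each $\beta\in(0,1/3]$, some $g\in\mathcal A(K,K\sqrt{\log(1/\beta)})$ satisfies $g\ge(1-\beta)\phi$.
\end{lemma}
\begin{proof}
Let $x$ be real and $z$ complex. If a density $g$ is entire and $|g(x+z)|\le Ce^{B|z|}g(x)$, then Cauchy's inequality on a circle of radius $j/B$ gives $|g^{(j)}|\le C(eB)^jg$. We verify bounds of this form.

Since $\sin^4+\cos^4\ge1/2$, we have $g_0(x)\asymp(1+x^4)^{-1}$. Also,
\[
|\mathrm{sinc}(x+z)|\le\frac{2e^{|z|}}{1+|x+z|}\le\frac{2e^{2|z|}}{1+|x|}.
\]
Hence $|g_0(x+z)|\le Ce^{C|z|}g_0(x)$, which proves the first claim.

Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $B\ge1$, put
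\[
\phi_B(z)=\frac1{2\pi}\int\chi(\zeta/B)\,e^{-\zeta^2/2+i\zeta z}\,\rd\zeta .
\]
Four integrations by parts give $|\int F(\zeta)e^{i\zeta x}\rd\zeta|\le Cg_0(x)\int(|F|+|F^{(4)}|)$. Apply this to $e^{-\zeta^2/2+i\zeta z}$ multiplied by $1-\chi(\zeta/B)$, and then by $\chi(\zeta/B)$. In the first case, $|z|\le B/8$ implies $|\zeta z|\le\zeta^2/8$ on the support. We obtain, with $C_0\ge1$,
\begin{align}
|\phi(x+z)-\phi_B(x+z)|&\le C_0e^{-B^2/4}g_0(x)&&\text{for }|z|\le B/8,\label{d1}\\
|\phi_B(x+z)|&\le Ce^{3B|z|}g_0(x)&&\text{for all }z.\label{d2}
\end{align}
Choose $B$ with $2C_0e^{-B^2/4}=\beta$, and set $\widetilde g=\phi_B+\beta g_0$. On the real line $\widetilde g\ge\phi+\beta g_0/2$, and $\int\widetilde g=1+\beta$. Thus $g=\widetilde g/(1+\beta)\ge(1-\beta)\phi$.

Suppose $|z|\le B/8$. We have $|\phi(x+z)|\le\phi(x)e^{|xz|+|z|^2/2}$. This is at most $e^{2B|z|}\phi(x)$ if $|x|\le B$, and at most $e^{-x^2/3}\le C\beta g_0(x)$ if $|x|>B$. By \eqref{d1}, $|\phi_B(x+z)|\le Ce^{2B|z|}\widetilde g(x)$.

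Suppose $|z|>B/8$. Then $e^{-2B|z|}\le\beta$, so \eqref{d2} gives $|\phi_B(x+z)|\le Ce^{5B|z|}\widetilde g(x)$.

Altogether $|g(x+z)|\le Ce^{CB|z|}g(x)$, with $B\le C\sqrt{\log(1/\beta)}$.
\end{proof}

\begin{lemma}\label{mult}
Let $\E\,\xi=0$ and $|\xi|\le b$. There is a power series $k(z)=1+\sum_{i\ge1}k_iz^i$, whose real coefficients are functions of $\xi$ with $|k_i|\le2(2b)^i$, such that
\[
\E\big[k(z)e^{z\xi}\big]=\E\big[k(z)e^{-z\xi}\big]=1\qquad\text{for }|z|<1/(2b).
\]
\end{lemma}
\begin{proof}
If $\xi=0$ almost surely, take $k=1$. Otherwise, for $|z|\le1/(2b)$, define
\[
\ell(z)=\frac{\E\sinh(z\xi)}{\E[\xi\sinh(z\xi)]},\qquad
k(z)=\frac{1-\ell(z)\xi}{\E[(1-\ell(z)\xi)\cosh(z\xi)]}.
\]
For $|w|\le1/2$ we have $|\sinh w-w|\le|w|^3/5$ and $|\cosh w-1|\le0.13$. In modulus, the numerator of $\ell$ is therefore at most $|z|^3b\,\E\xi^2/5$, and the denominator is at least $(19/20)|z|\,\E\xi^2$. So $\ell$ is analytic, $\ell(0)=0$ and $|\ell\xi|\le1/19$.

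The denominator of $k$ is then within $1/5$ of one. Hence $k$ is analytic, $k(0)=1$ and $|k|\le2$, and Cauchy's inequality bounds the coefficients. By construction, $\E[k\cosh(z\xi)]=1$ and $\E[k\sinh(z\xi)]=0$.
\end{proof}

\begin{lemma}\label{twin}
Let $g\in\mathcal A(K,W)$, $L=(3K)^{T+1}$ and $B=(T+1)W$. Suppose that $\xi_t=\xi_t(\oV_t)$ satisfies $\E(\xi_t\mid\oV_{t-1})=0$ and $|\xi_t|\le b=1/(16LB)$. Put $M_t=\sum_{j=2}^t\xi_j$, with $M_1=0$. There is a conditional density $p(y\mid\overline v_T)$ on $\mathbb R^T$ with $|\partial_{y_t}p|\le LBp$ for all $t$, and for each sign there is a law of $(\mu^\circ,\oV_T,\overline\varepsilon_T)$, such that:
\begin{enumerate}
\item[(i)] $\oV_T\sim P$;
\item[(ii)] $\varepsilon_t$ has density $g$ and is independent of $(\mu^\circ,\oV_t,\overline\varepsilon_{t-1})$;
\item[(iii)] given $\oV_T$, the vector with entries $y_t=\mu^\circ\pm M_t+\varepsilon_t$ has density $p$.
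\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{mult} to the conditional law of $\xi_t$ given $\oV_{t-1}$. This gives a series $k^{(t)}$ whose coefficients are measurable functions of $\oV_t$. Define functions of $x\in\mathbb R$ by
\[
F_1(x)=g(x),\qquad G_t(x)=F_t(x)\,g(y_t-x),\qquad F_{t+1}=k^{(t+1)}(\partial_x)\,G_t .
\]
Here $F_t$ also depends on $(\overline y_{t-1},\overline v_t)$, and $G_t$ on $(\overline y_t,\overline v_t)$. Neither depends on the sign.

\emph{Step 1: positivity and smoothness.} Say that a positive function $F(x,y)$ has type $(L',B')$ if, for all $j\ge0$ and all $s$,
\[
|\partial_x^jF|\le L'B'^jF,\qquad|\partial_x^j\partial_{y_s}F|\le L'B'^{j+1}F .
\]
The functions $g(x)$ and $g(y_t-x)$ have type $(K,W)$. By Leibniz's rule, a product of types $(L',B')$ and $(L'',B'')$ has type $(L'L'',B'+B'')$.

The choice of $b$ gives $L\sum_{i\ge1}|k_i|B^i\le1/2$. Suppose that $F$ has type $(L',B')$ with $L'\le L$ and $B'\le B$. Termwise differentiation then shows that $F/2\le k(\partial_x)F\le3F/2$ and that $k(\partial_x)F$ has type $(3L',B')$. By induction, $G_t$ is positive and has type $(3^{t-1}K^{t+1},(t+1)W)$, and hence type $(L,B)$.

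\emph{Step 2: two identities.} The derivative bounds imply that $G_t$ and $F_{t+1}$ equal their Taylor series in $x$. Thus
\[
F_{t+1}(x\pm\xi_{t+1})=e^{\pm\xi_{t+1}\partial_x}\,k^{(t+1)}(\partial_x)\,G_t(x),
\]
and the double series converges absolutely, uniformly in $v_{t+1}$. For fixed $x$ and $\overline y_t$, Lemma \ref{mult} gives
\begin{equation}\label{key}
\E_P\big[F_{t+1}(x\pm\xi_{t+1})\mid\oV_t\big]=G_t(x).
\end{equation}
Since $g$ is bounded, $G_t$ is integrable in $x$, and so are its derivatives. Derivatives of positive order therefore integrate to zero, and
\begin{equation}\label{mass}
\int F_{t+1}(x)\,\rd x=\int G_t(x)\,\rd x .
\end{equation}

\emph{Step 3: the process.} Draw $V_1$ from $P$ and, independently, $\mu^\circ$ from $g$. Put $x_t=\mu^\circ\pm M_t$. In period $t$, draw $\varepsilon_t$ from $g$ independently of the past, and set $y_t=x_t+\varepsilon_t$. Then draw $V_{t+1}$ from the law whose density with respect to $P(\cdot\mid\oV_t)$ is
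\[
F_{t+1}(x_t\pm\xi_{t+1})/G_t(x_t).
\]
This is a probability density by Step 1 and \eqref{key}. Property (ii) holds by construction.

The joint density of $(\mu^\circ,y,\oV_T)$, with respect to Lebesgue measure and $P$, telescopes:
\[
G_1(x_1)\prod_{t=1}^{T-1}\frac{F_{t+1}(x_{t+1})\,g(y_{t+1}-x_{t+1})}{G_t(x_t)}=G_T(\mu^\circ\pm M_T).
\]
Integrating over $\mu^\circ$ gives $p(y\mid\overline v_T)=\int G_T(x)\,\rd x$ for both signs. Integrating over $y_T,\dots,y_1$ in turn and using \eqref{mass} gives $\int p\,\rd y=1$ for every $\overline v_T$. This proves (i) and (iii). The bound on $\partial_{y_t}p$ follows from the type of $G_T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
Start from the two laws in Lemma \ref{twin}, for a density $g\in\mathcal A(K,W')$. Set
\[
\gamma=\pm h,\qquad\mu=\mu^\circ\mp h(V_1),\qquad\lambda_t=\mp\E\{h(V_t)-h(V_1)\},
\]
and define $Y_t$ by \eqref{model}. By (ii), $\varepsilon_t$ is independent of $(\oV_t,\overline Y_{t-1},\mu)$. Moreover,
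\[
Y_t=y_t\pm S_t,\qquad S_t=\sum_{j=2}^t(\Delta h_j-\xi_j-\E\,\Delta h_j).
\]
Given $\oV_T$, the outcomes have density $p(\cdot\mp S\mid\oV_T)$. Differentiating $\sqrt p$ along the segment between the two shifts gives
\[
\Big(\int\big\{\sqrt{p(y-S)}-\sqrt{p(y+S)}\big\}^2\rd y\Big)^{1/2}\le LB\sum_t|S_t| .
\]
Since $\|\sum_t|S_t|\,\|\le T^{3/2}\mathcal E$, the Hellinger distance for one individual is at most $CW'\mathcal E$. Squared Hellinger distance is subadditive over independent observations, and Hellinger distance bounds total variation (Tsybakov, 2009, Section 2.4). Hence $\mathrm{TV}\le CW'\sqrt N\,\mathcal E$. By Lemma \ref{dens}, this settles the case of $g_0$.

For normal errors, take $g$ from Lemma \ref{dens} with $\beta=1/(8TN^2)$, so that $W'\le C\sqrt{\log N}$. Fix a sign, and let $\Pi$ be the law from Step 3. Let $\Pi'$ be the law obtained by drawing the errors from $\phi$ while keeping the same rule for drawing the regressors. With $\varpi=(1-\beta)^T$, we have $\varpi\Pi'\le\Pi$. Thus the design $P'$ of $\Pi'$ satisfies $P=\varpi P'+(1-\varpi)P''$ for some probability law $P''$.

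Let $\Pi''$ have design $P''$, $\mu^\circ=0$, and i.i.d.\ standard normal errors independent of the regressors. The mixture $\varpi\Pi'+(1-\varpi)\Pi''$ has design exactly $P$. It satisfies (ii) with density $\phi$, because both components do. Both the mixture and $\Pi$ dominate $\varpi\Pi'$, so they are within total variation $1-\varpi\le T\beta$. Replacing $\Pi$ by the mixture, for both signs and all individuals, adds at most $2NT\beta=1/(4N)$.

Finally, $|\widehat\theta-\theta(h)|+|\widehat\theta+\theta(h)|\ge2|\theta(h)|$. The two risks therefore sum to at least $2|\theta(h)|(1-\mathrm{TV})$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}, Corollary \ref{cor} and Proposition \ref{est}}

Let $\eta=N^{-1/2}$, and let a bar over a product or a single weight or residual denote its sample mean. The sample covariance of a mean-zero weight $\alpha$ with $\Delta Y_t$ is $\overline{\alpha U_t}-\overline\alpha\,\overline{U_t}$. By the Cauchy--Schwarz inequality,
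\begin{equation}\label{cov}
\E\big|\overline{\alpha U_t}-\overline\alpha\,\overline{U_t}-\E\,\alpha U_t\big|\le\frac{\|\alpha U_t\|}{\sqrt N}+\frac{\|\alpha\|\,\|U_t\|}{N}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
For the lower bounds, take $h\in\Gamma$ with $\|Ah\|\le\eta$, and let $(g,W)$ be as in Proposition \ref{two}. Apply that proposition to $sh$, where $s=c/W\le1$ for a small $c$, with
\[
\xi_t=s\{h(V_t)-\E[h(V_t)\mid\oV_{t-1}]\}.
\]
Then $|\xi_t|\le2s$ and $\mathcal E=s\|Ah\|$, so $\mathrm{TV}\le1/2$. Hence $R_N(\cI(g))\ge s\,\theta(h)/2$. Now take the supremum over $h$.

For the upper bound, write $\omega=\omega(\eta)$. Scaling $h$ toward zero shows that $\theta(h)\le\omega+(\omega/\eta)\|Ah\|$ on $\Gamma$. So the convex set $\{(Ah,\theta(h)-\omega):h\in\Gamma\}$ does not meet the open convex cone $\{(x,z)\in\mathcal H\times\mathbb R:z>(\omega/\eta)\|x\|\}$.

A nonzero linear functional $c'z-\langle\alpha,x\rangle$ is therefore nonnegative on the cone and nonpositive on the set. The first property forces $c'>0$. After normalizing $c'=1$, it also gives $\|\alpha\|\le\omega/\eta$. The second property and the symmetry of $\Gamma$ give $|\theta(h)-\langle\alpha,Ah\rangle|\le\omega$. Thus $\min J\le2\omega$.

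In $\cS$ we have $\E(U_t^2\mid\oV_{t-1})\le36$ and $\sum_t\E\,\alpha_tU_t=\langle\alpha,A\gamma\rangle$. By \eqref{cov}, the risk of Algorithm \ref{alg} is at most $12\sqrt T\min J\le24\sqrt T\,\omega$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition \eqref{riesz} says that $\theta(h)=\langle\alpha,Ah\rangle$, which gives $\omega(\eta)\le\|\alpha\|\eta$. Conversely, suppose that $\omega(N^{-1/2})=O(N^{-1/2})$. Then the minimizers of $J$ are bounded in $\mathcal H$, and their biases tend to zero. Any weak limit point satisfies \eqref{riesz}. Theorem \ref{th1} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{est}]
A tilde marks quantities computed under $\widetilde P$. Put $d=\chi^2(P\|\widetilde P)^{1/2}\le B\eta$, so that $|\E\varphi-\widetilde\E\varphi|\le d(\widetilde\E\varphi^2)^{1/2}$ for any function $\varphi$ of $\oV_T$.

Take $h\in\Gamma$ with $\|\widetilde Ah\|\le\eta$. Let $\zeta=\Delta h_t-\widetilde\E\Delta h_t$ and $\varphi=\E(\zeta\mid\oV_{t-1})$, both bounded by $4$, and let $x^2=\widetilde\E\varphi^2$. Then
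\[
\E\varphi^2=\E\,\varphi\zeta\le(\eta+4d)x,\qquad x^2\le\E\varphi^2+4dx .
\]
Hence $x\le\eta+8d$ and $\|A_th\|\le\eta+8d$. Also $|\widetilde\theta(h)-\theta(h)|\le d$. Since $\omega(s\eta)\le s\,\omega(\eta)$ for $s\ge1$, we obtain $\widetilde\omega(\eta)\le C\omega(\eta)+d$.

Now let $\alpha$ minimize $\widetilde J$, and put $n_t^2=\widetilde\E\alpha_t^2$. Because $\widetilde\E\alpha_t=0$, we have $|\E\,\alpha_tU_t-\widetilde\E\,\alpha_t\widetilde A_t\gamma|\le4dn_t$. Let $\Lambda$ be the likelihood ratio of $\oV_{t-1}$, and split $\alpha_t=\alpha'+\alpha''$ with $\alpha'=\alpha_t1\{\Lambda\le2\}$. Then
\[
\E\alpha'^2\le2n_t^2,\qquad\E|\alpha''|\le2\widetilde\E|\alpha_t(\Lambda-1)|\le2dn_t .
\]
Use second moments for $\alpha'$, first moments for $\alpha''$, and $\E(U_t^2\mid\oV_{t-1})\le36$. This gives
\[
\E|\overline{\alpha_tU_t}-\E\,\alpha_tU_t|+\E|\overline{\alpha_t}\,\overline{U_t}|\le C(\eta+d)n_t .
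\]
The risk is therefore at most $C\widetilde J(\alpha)+d\le C\widetilde\omega(\eta)+d$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

Put $\kappa=1-\rho=\delta^{-a}$, so that $\kappa\le\sigma^2\le2\kappa$. The density $f_t$ of $D_t$ is normal with unit variance and mean $\delta_t=\delta\rho^{t-1}$. For $t\le T$ we have $|\delta_t-\delta|\le T\kappa\delta\to0$. We use the bound $\E(Z-x)_+^2\le e^{-x^2/2}/2$ for $x\ge0$.

\begin{proof}[Lower bound in (a)]
We may assume $u<1$. Fix $u'\in(u,1)$, and put $x_0=(1-u')\delta$. Let $\psi$ be a smooth nonincreasing function equal to one on $(-\infty,x_0-C_m]$ and to zero on $[x_0,\infty)$. Taking $C_m$ large, depending only on $m$, we may require $|\psi^{(j)}|\le1$ for $j<m$. Define $h$ by $h(0)=0$ and
\[
h'=\kappa\sum_{k\ge0}\rho^kQ^k\psi .
\]
Then $h^{(j)}=\kappa\sum_k\rho^{jk}Q^k\psi^{(j-1)}$, so $\pm h\in\Gamma$.

To find the effect, let $G$ be independent of $Z$ with $\rP(G=k)=\kappa\rho^k$ for $k\ge0$. Then $\theta(h)=\E\,\psi(\delta_\tau\rho^G+Z)$. For $0<x\le1$ we have $\rho x\le\rP(\rho^G\le x)\le x$, so $\rho^G$ converges in law to the uniform distribution on $[0,1]$. Hence $\theta(h)\to1-u'$.

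The function $r=h-Qh$ has derivative $h'-\rho\,Qh'=\kappa\psi$. Thus $|r(x)-r(x_0)|\le\kappa(x_0-x)_+$, and for $t\le T$,
\[
\Var\,r(D_t)\le\exp\{-(\delta_t-x_0)^2/2\}=\exp\{-u'^2\delta^2/2+o(\delta^2)\}.
\]

Let $b=c/W$ be the bound in Proposition \ref{two}. Let $Z_t^*$ be $Z_t$ clipped to $[-H,H]$, where $H=b/(2\sigma)$. Put
\[
h_t^*=h(\rho D_{t-1}+\sigma Z_t^*),\qquad\xi_t=h_t^*-\E(h_t^*\mid D_{t-1}),\qquad e_t=h(D_t)-h_t^* .
\]
Since $h$ is $1$-Lipschitz, $|\xi_t|\le b$ and $|e_t|\le\sigma(|Z_t|-H)_+$. Moreover,
\[
\Delta h_t-\xi_t=-r(D_{t-1})+e_t-\E(e_t\mid D_{t-1}).
\]
It follows that
\[
\mathcal E^2\le T\exp\{-u'^2\delta^2/2+o(\delta^2)\}+Te^{-H^2/2}.
\]
For $g_0$ we have $W=1$ and $H^2\ge c\delta^a$. For $\phi$ we have $W\le\delta$ eventually, and so $H^2\ge c\delta^{a-2}$. Under the respective conditions $a>2$ and $a>4$, we get $H^2/\delta^2\to\infty$. Since $u<u'$, this gives $W^2N\mathcal E^2\to0$.

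By Proposition \ref{two}, $\mathrm{TV}\to0$ and $\liminf R_N\ge1-u'$. Now let $u'\downarrow u$.
\end{proof}

\begin{proof}[Upper bound in (a)]
It suffices to treat $\cS$. For $u=0$, use $\widehat\theta=0$. Otherwise, fix $0<u'<\min(u,1)$. Let $n$ be the least integer with $\rho^n\le1-u'$, and put $w=\sum_{k<n}\rho^kf_{\tau+k}$.

Let $\chi$ be a $1$-Lipschitz function with values in $[0,1]$. Take it equal to one on $[(1-u')\delta-\sqrt\delta,\ \delta+\sqrt\delta]$, and to zero at distance one or more from that interval. Use the sample covariance of $\Delta Y_T$ with the mean-zero weight
\[
\alpha=(w\chi)'(D_{T-1})\big/f_{T-1}(D_{T-1}).
\]

With $r=\gamma-Q\gamma$, integration by parts gives $\E\,\alpha U_T=\int w\chi\,r'$. By \eqref{tele}, $|\int wr'-\theta(\gamma)|\le1-u'$. For large $\delta$, each component of $w$ has its mean in $[(1-u')\delta-1,\delta]$. Since $|r'|\le2$,
\[
\Big|\int w(1-\chi)r'\Big|\le2\kappa^{-1}\,\rP(|Z|>\sqrt\delta-1)\to0 .
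\]
The bias is thus at most $1-u'+o(1)$, uniformly over $\Gamma$.

The support of $\chi$ has length $O(\delta)$. On it, $|(w\chi)'|\le C/\kappa$ and $|x-\delta_{T-1}|\le u'\delta+2\sqrt\delta$ for large $\delta$. Hence
\[
\|\alpha\|^2\le C\delta\kappa^{-2}\exp\{(u'\delta+2\sqrt\delta)^2/2\}=o(N).
\]
Also $|\Delta\gamma_t|\le\kappa|D_{t-1}|+\sigma|Z_t|$, so for $2\le t\le T$,
\begin{equation}\label{uvar}
\E(U_t^2\mid\overline D_{t-1})\le C(1+\kappa^2D_{t-1}^2).
\end{equation}
This is bounded on the support of $\chi$, and its expectation is bounded. By \eqref{cov}, $\limsup R_N(\cS)\le1-u'$. Now let $u'\uparrow\min(u,1)$.
\end{proof}

\begin{proof}[Proof of (b)]
Since $|\gamma''|\le1$, the quantity $\E\,\gamma'(x+Z)$ is within $T\kappa\delta$ of $\theta(\gamma)$ for all $x\in[\delta_T,\delta]$.

(i) Here $\E\,\Delta Y_2=-\int_{\delta_2}^{\delta}\E\,\gamma'(x+Z)\,\rd x$, and $\delta-\delta_2=\kappa\delta$. By \eqref{uvar}, the sample mean of $-\Delta Y_2/(\kappa\delta)$ has risk $O\{\kappa\delta+(\kappa\delta\sqrt N)^{-1}\}$.

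(ii) Take $\alpha=Z_2/\sigma$. Strict exogeneity and Gaussian integration by parts give $\E\,\alpha U_2=\E\,\gamma'(D_2)$. Also $\|\alpha U_2\|\le C/\sigma$. Apply \eqref{cov}.

(iii) and (iv) Take $\alpha=-(D_1-\E D_1)/\kappa$. Gaussian integration by parts gives
\[
\E\,\alpha U_2=\{\E\,\gamma'(D_1)-\rho\,\E\,\gamma'(D_2)\}/\kappa .
\]
In both cases $\E\,\gamma'(D_t)$ does not depend on $t$, so this equals $\theta(\gamma)$. By \eqref{uvar}, $\|\alpha U_2\|\le C/\kappa$. Apply \eqref{cov}.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

Constants may now depend on $\rho,v_1,T$ and $m$. By Theorem \ref{th1}, it suffices to find the order of $\omega(\eta)$ as $\eta\to0$. Let $f_t$ be the $N(0,v_t)$ density, where $v_t=1-(1-v_1)\rho^{2(t-1)}$. Put $f=f_{T-1}$ and $w=\sum_{k\ge0}\rho^kf_{\tau+k}$.

\begin{lemma}\label{wt}
We have $w(x)\asymp\phi(x)/(1+|x|)$, and $-w'(x)/x\asymp w(x)$ for $x\ne0$.
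\end{lemma}
\begin{proof}
Since $1/v_{\tau+k}-1\asymp\rho^{2k}$, the ratio $f_{\tau+k}(x)/\phi(x)$ lies between $c\exp(-C\rho^{2k}x^2)$ and $C\exp(-c\rho^{2k}x^2)$. This settles $|x|\le1$.

For $|x|>1$, the sum of $se^{-cs^2}$ over the geometric sequence $s=\rho^k|x|$ is bounded. One term of the sequence lies in $[\rho,1]$, which gives the matching lower bound. The second claim follows from $-f_t'=xf_t/v_t$.
\end{proof}

\begin{lemma}\label{odd}
Let $r$ be bounded and odd, and let it vanish unless $|x|$ lies in a bounded interval $I$. Then $\sup_x\sum_{k\ge0}|Q^kr(x)|\le C(1+|I|)\sup|r|$.
\end{lemma}
\begin{proof}
Assume $\sup|r|=1$. For $k\ge1$ we have $Q^kr(x)=\E\,r(y_k+s_kZ)$, where $y_k=\rho^kx$ and $\sigma\le s_k\le1$. As a function of $y_k$, this expectation is odd and has a bounded derivative. The terms with $|y_k|\le1$ are therefore dominated by a geometric series.

Each remaining term is at most $2\exp\{-\mathrm{dist}(|y_k|,I)^2/2\}$. The corresponding points $|y_k|$ are at least $1-\rho$ apart, so these terms sum to at most $C(1+|I|)$.
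\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\emph{Reduction.} In part (b), let $Q$ also denote the transition operator of the pair $(D,X)$. In both parts, with $r=h-Qh$, we have $\|Ah\|^2=\sum_{t<T}\Var\,r(V_t)$. Since $f_t\le Cf$ for $t<T$,
\begin{equation}\label{norm}
\Var\,r(V_{T-1})\le\|Ah\|^2\le C\,\E\,r(V_{T-1})^2 .
\end{equation}
Define
\[
\begin{array}{llll}
\text{in (a):}&\widetilde r=r-\E\,r(D_{T-1}),&\nu=-w',&\ell=0;\\
\text{in (b):}&\widetilde r(x)=\E[Z\,r(Z,x)],&\nu=w,&\ell=1.
\end{array}
\]
Identity \eqref{tele} holds in (b) with partial derivatives in $D$. Letting $n\to\infty$ in it and integrating by parts gives $\theta(h)=\int\widetilde r\,\nu$ in both parts. By Lemma \ref{wt},
\[
|\nu(x)|\le C\phi(x)(1+|x|)^{-\ell},\qquad\nu(x)\ge c\,\phi(x)x^{-\ell}\quad\text{for }x\ge1 .
\]

When $v<1/2$, define $L$ by $f(L)=\eta^2L^{2m+1}$. Then $L\asymp\sqrt{\log(1/\eta)}$. Since $\phi\asymp f^v$,
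\[
\phi(L)L^{-m-1-\ell}\asymp\eta^{2v}L^{(2m+1)v-m-1-\ell}.
\]
At $\eta=N^{-1/2}$, this is the claimed rate.

\emph{Upper bounds.} Let $h\in\Gamma$ and $\|Ah\|\le\eta$. Then $|\widetilde r|\le4$ and $|\widetilde r^{(m)}|\le2$. By \eqref{norm}, $\int\widetilde r^2f\le\eta^2$. For any $L'\le\infty$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bulk}
\int_{|x|\le L'}|\widetilde r\,\nu|\le C\eta\Big(\int_0^{L'}e^{\{1/(2v)-1\}x^2}(1+x)^{-2\ell}\,\rd x\Big)^{1/2}.
\end{equation}
If $v>1/2$, or if $v=1/2$ and $\ell=1$, take $L'=\infty$ to get $\omega(\eta)\le C\eta$.

If $v=1/2$ and $\ell=0$, take $L'=2\sqrt{\log(1/\eta)}$. The region $|x|>L'$ contributes $O(\eta^2)$, so $\omega(\eta)\le C\eta\{\log(1/\eta)\}^{1/4}$.

If $v<1/2$, take $L'=L$. The right side of \eqref{bulk} is at most
\[
C\eta\,\phi(L)L^{-\ell}\{Lf(L)\}^{-1/2}=C\phi(L)L^{-m-1-\ell}.
\]
For the right tail, put $\varrho(s)=L^m\,\widetilde r(L+s/L)$. Then $|\varrho^{(m)}|\le2$ and
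\[
\int_{-1}^0\varrho^2\le L^{2m+1}\eta^2/f(L)=1 .
\]
The Taylor polynomial of $\varrho$ at zero of degree $m-1$ is thus bounded in $L^2[-1,0]$, so its coefficients are bounded. Hence $|\varrho(s)|\le C(1+s)^m$ for $s\ge0$. Because $\phi(L+s/L)\le\phi(L)e^{-s}$, we get $\int_L^\infty|\widetilde r\,\nu|\le C\phi(L)L^{-m-1-\ell}$. The left tail is treated in the same way.

\emph{Lower bounds.} We choose $r$ and set $h=\sum_{k\ge0}Q^kr$. In (a), $r$ is the odd extension of a function $r_0\ge0$ supported in a bounded interval $I\subset[1,\infty)$. In (b), $r(d,x)=r_1(d)r_0(x)$, where $r_1$ is a fixed nonzero, smooth, odd function with compact support that is nonnegative on $[0,\infty)$. Note that $\E[Zr_1(Z)]>0$.

By Lemma \ref{odd}, applied to $r$ in (a) and to $r_1$ in (b), we have $\sup|h|\le C(1+|I|)\sup r_0$. Dominated convergence then gives $h-Qh=r$. A derivative of order $j\ge1$ of $Q^kr$ carries the factor $\rho^{jk}$, so the derivatives of $h$ up to order $m$ are bounded by $C\max_{j\le m}\sup|r_0^{(j)}|$. Finally,
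\[
\|Ah\|^2\le C\int r_0^2f,\qquad\theta(h)\ge c\int r_0(x)\,\phi(x)\,x^{-\ell}\,\rd x .
\]

Let $\psi\ge0$ be a fixed nonzero smooth function supported in $[0,1]$, and let $c_0$ be a small constant. Each of the following choices gives $h\in\Gamma$ and $\|Ah\|\le\eta$ for small $\eta$.

For any $v$, take $r_0(x)=c_0\eta\,\psi(x-1)$. This gives $\theta(h)\ge c\eta$.

For $v<1/2$, take $r_0(x)=c_0L^{-m}\psi(L(x-L))$. Its derivatives up to order $m$ are $O(c_0)$, and $\int r_0^2f\le Cc_0^2L^{-2m-1}f(L)=Cc_0^2\eta^2$. This gives $\theta(h)\ge c\,\phi(L)L^{-m-1-\ell}$.

For $v=1/2$ in part (a), put $L'=\sqrt{\log(1/\eta)}$ and take $r_0(x)=c_0\eta L'^{-1/2}e^{x^2/2}\chi(x)$. Here $\chi$ is a smooth cutoff with uniformly bounded derivatives, equal to one on $[2,L'-1]$ and to zero outside $[1,L']$. The derivatives of $r_0$ up to order $m$ are $O(\eta^{1/2}L'^m)$, and $\int r_0^2f\le Cc_0^2\eta^2$. This gives $\theta(h)\ge c\eta L'^{1/2}$.

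These bounds match the upper bounds in every case.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ack} Ackerberg, D., Frazer, G., Kim, K., Luo, Y. and Su, Y. (2023). Under-identification of structural models based on timing and information set assumptions. arXiv:2303.15170.
\bibitem{as} Ahn, S. C. and Schmidt, P. (1995). Efficient estimation of models for dynamic panel data. \emph{Journal of Econometrics} 68, 5--27.
\bibitem{ab} Arellano, M. and Bond, S. (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \emph{Review of Economic Studies} 58, 277--297.
\bibitem{bb} Blundell, R. and Bond, S. (1998). Initial conditions and moment restrictions in dynamic panel data models. \emph{Journal of Econometrics} 87, 115--143.
\bibitem{bdg1} Bonhomme, S., Dano, K. and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.
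\bibitem{bdg2} Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
\bibitem{bj} Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. \emph{Econometric Theory} 32, 612--654.
\bibitem{bk} Bun, M. J. G. and Kleibergen, F. (2022). Identification robust inference for moments-based analysis of linear dynamic panel data models. \emph{Econometric Theory} 38. arXiv:2105.08346.
\bibitem{don} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.
\bibitem{dl} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.
\bibitem{fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19, 1257--1272.
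\bibitem{hy} Hayakawa, K. and Yamagata, T. (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.
\bibitem{kt} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
\bibitem{mw} Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
\bibitem{mou} Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
\bibitem{st} Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics} 170, 491--498.
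\bibitem{sl} Su, L. and Lu, X. (2013). Nonparametric dynamic panel data models: Kernel estimation and specification testing. \emph{Journal of Econometrics} 176, 112--133.
\bibitem{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{wsx} Wu, P., Sun, K. and Xiao, Z. (2026). Double/debiased machine learning for continuous treatment effects in panel data with endogeneity. arXiv:2605.17910.
\end{thebibliography}

\end{document}
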